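# Data-Centred Kernel Expansions Limit Distributional Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel machines are attractive for Lipschitz regularisation because their function spaces are universal. They are trained, however, as expansions centred at the $l$ training points. We determine, up to logarithmic factors, how much this restriction can inflate the robust hinge risk. Product kernels lose a factor $\sqrt l$, even when the kernel is chosen after seeing the data and the Lipschitz constant is evaluated exactly. Among all kernels that treat the coordinates symmetrically, the best possible factor is $2^{\sqrt{(\log_2 l)/2}}$ for the distributionally robust risk and $2^{\sqrt{\log_2 l}}$ for the Lipschitz regularised risk. Explicit radial kernels attain both rates. In particular, the two objectives can have very different minima over kernel expansions.

## 1 Introduction

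A guarantee of robustness is useful only if the model class contains a function for which it is strong. Let $\mu$ be the empirical distribution of a sample $S=((x^a,y_a))_a$ of at most $l$ points in $\mathbb R^d\times\{\pm1\}$, and let $\mathrm B(\mu,r)$ be the transportation cost ball of radius $r$ around it. The *robust risk* and the *Lipschitz regularised risk* of a classifier $f$ are

$$R_r(f):=\sup_{\nu\in \mathrm B(\mu,r)}\mathbb E_\nu[1-yf(x)]_+,\tag{R}$$

$$L_r(f):=\mathbb E_\mu[1-yf(x)]_+ + r\operatorname{lip}(f).\tag{L}$$

One always has $R_r\le L_r$. Cranko et al. (2020) prove a general form of this inequality, with equality for losses that are convex in the input. They then propose to enforce Lipschitz constraints on kernel machines, motivated by their universality, and give an efficient way of doing so for product kernels. The optimisation runs over expansions

$$f=\gamma_0+\sum_a\gamma_a\,k(x^a,\cdot),\tag{E}$$

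where we have added a bias. When the regulariser is the norm of the reproducing kernel Hilbert space (RKHS), the representer theorem shows that (E) loses nothing (Schölkopf et al., 2001a). That theorem covers neither (R) nor (L). We ask how far the approach can be improved by a better Lipschitz estimate or a better kernel.

The answer is in the following table. Each entry is the worst-case ratio between the minimum over expansions and the least robust risk of any classifier. Upper and lower bounds match up to powers of $\log l$.

| Kernel, chosen after seeing the sample | Robust risk | Lipschitz regularised risk |
|---|---|---|
| Any product kernel | $\sqrt l$ | $\sqrt l$ |
| Any permutation-invariant kernel | $2^{\sqrt{(\log_2 l)/2}}$ | $2^{\sqrt{\log_2 l}}$ |

In Section 3 we construct a well-separated sample and a single nearby distribution under which the distance to each training point carries no information about the label. This distribution defeats all permutation-invariant kernels at once. In Section 4 we find the rate for Lipschitz regularisation and show that product kernels fall polynomially short of it. The upper bounds rest on a dimension-free maximum principle, which also gives a convex Lipschitz constraint that needs no sampling. In Section 5 we use these results to separate the minima of the adversarial, robust and regularised risks.

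## 2 Preliminaries

Write $[n]:=\{1,\dots,n\}$ and $\lambda:=\log_2 l$. The letter $C$ denotes an absolute constant that may change between statements, and $l$ is assumed larger than an absolute constant. Norms and Lipschitz constants on $\mathbb R^d$ are Euclidean, and all functions are Borel.

Moving $(x,y)$ to $(x',y')$ costs $\|x-x'\|$ if $y=y'$ and $\infty$ otherwise. The least expected cost of a coupling is $\operatorname{cost}(\mu,\nu)$, and $\mathrm B(\mu,r):=\{\nu:\operatorname{cost}(\mu,\nu)\le r\}$. Let $R_r^\star$ be the infimum of $R_r$ over all classifiers.

We consider three model classes.

- $\mathcal F_{\rm prod}(S)$ contains the expansions (E) with $k(x,x')=\prod_j k_0(x_j,x_j')$, for any positive semidefinite base kernel $k_0$.
- $\mathcal F_{\rm rad}(S)$ contains the expansions (E) with $k(x,x')=h(\|x-x'\|^2)$, for any *profile* $h(u)=\int e^{-su}\pi(\mathrm ds)$, where $\pi$ is a probability measure on $[0,\infty)$.
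- $\mathcal F_{\rm sym}(S)$ contains all sums $\sum_a k_a(x^a,\cdot)$ in which each $k_a$ is *symmetric*, meaning that $k_a(Px,Px')=k_a(x,x')$ for every permutation matrix $P$.

The last class includes the other two, together with dot-product kernels and the neural tangent kernels of fully connected networks. It allows a different kernel at each centre and requires neither continuity nor positive definiteness.

The *price* $\Lambda_R(\mathcal F,l)$ is the least $\Lambda$ such that

$$\inf_{f\in\mathcal F(S)}R_r(f)\le\Lambda\,R_r^\star$$

for every dimension, every sample of at most $l$ points and every $r>0$. Replacing $R_r(f)$ by $L_r(f)$ defines $\Lambda_L(\mathcal F,l)\ge\Lambda_R(\mathcal F,l)$.

A sample is *separated* if points with opposite labels are at distance at least 2. If $S_\pm$ are its two classes, then

$$g(x):=[1-\operatorname{dist}(x,S_+)]_+-[1-\operatorname{dist}(x,S_-)]_+$$

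is 1-Lipschitz and interpolates the labels. Therefore

$$R_r^\star\le L_r(g)\le r.\tag{1}$$

Convolving $g$ with a narrow Gaussian gives a 1-Lipschitz element of a Gaussian RKHS that is uniformly as close to $g$ as we like. All our lower bounds use separated samples, so they are caused by the location of the centres, and not by the function space.

The main text gives proof sketches. The full proofs are in the supplementary material.

## 3 Distributional robustness

**Theorem 1.** *Let $\rho_R:=C\lambda^{1/2}2^{-\sqrt{\lambda/2}}$. There are a separated sample $S$ of at most $l$ points, in dimension $2^{O(\sqrt\lambda)}$, and a distribution $\nu\in\mathrm B(\mu,\rho_R)$ such that*

$$\mathbb E_\nu[yf(x)]=0\qquad\text{for every }f\in\mathcal F_{\rm sym}(S).\tag{2}$$

*This radius is optimal up to logarithmic factors:*

$$\frac{2^{\sqrt{\lambda/2}}}{C\lambda^{1/2}}\le\Lambda_R(\mathcal F_{\rm sym},l)\le\Lambda_R(\mathcal F_{\rm rad},l)\le C\lambda\,2^{\sqrt{\lambda/2}}.$$

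*The upper bound is attained by dilations of the profile*

$$h_R(u):=(1+4^pu)^{-p},\qquad p:=\sqrt{(\lambda+1)/2}.$$

*Proof sketch.* Suppose an irrelevant feature takes one of $n$ orthogonal values of squared length $u$. Compare two changes to a random training point. The first is a step of squared length $u$ in an unused direction. The second erases the feature and takes a step of squared length $2u$. Seen from a fixed centre, both contribute $3u$ to the squared distance, unless the point shares the centre's value, which has probability $1/n$.

Repeating this at $J$ scales makes a step of length about $2^{-J/2}$ look like a long one. The labels are arranged so that a long step can be traded for a move that multiplies the mean margin by $2^J$. The adversary pays about $1/n$ for each exceptional event, so we take $n\approx2^{J/2}$, and then $l\approx 2^{J^2/2}$. The upper bound uses Proposition 3 below. ∎

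By Jensen's inequality, (2) implies that under $\nu$ no expansion improves on the zero classifier for *any* convex margin loss. The attack does not depend on the kernel or on the training algorithm.

The closest earlier work is that of von Luxburg and Bousquet (2004). They express optimal Lipschitz classifiers through minima and maxima of distances to the training points, and observe that linear combinations of those distances need not suffice in a general metric space. Argyriou et al. (2009) characterise the differentiable regularisers that admit a representer theorem. Neither work quantifies the loss when it fails. The law of robustness of Bubeck and Sellke (2021) gives no growing lower bound here, since $l$ centres account for $ld$ parameters. The sharper laws of Bombari et al. (2023) concern particular feature maps on random data. To our knowledge, no growing lower bound on the price was known for a kernel chosen after seeing the sample.

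## 4 Lipschitz regularisation of kernel expansions

The regularised risk has a different rate.

**Theorem 2.** *Let $\rho_L:=C\lambda^{3/4}2^{-\sqrt\lambda}$. There is a separated sample $S$ of at most $l$ points, in dimension $2^{O(\sqrt\lambda)}$, such that*

$$\mathbb E_\mu[yf(x)]\le\rho_L\operatorname{lip}(f)\qquad\text{for every }f\in\mathcal F_{\rm sym}(S).\tag{3}$$

*Moreover,*

$$\frac{2^{\sqrt\lambda}}{C\lambda^{3/4}}\le\Lambda_L(\mathcal F_{\rm sym},l)\le\Lambda_L(\mathcal F_{\rm rad},l)\le C\lambda^{3/2}\,2^{\sqrt\lambda}.$$

*The upper bound is attained by dilations of the profile*

$$h_L(u):=\prod_{j=0}^{T-1}(1+2^ju)^{-1/2},\qquad T:=\lceil2\sqrt{\lambda+1}\rceil+1.$$

*Proof sketch.* The Lipschitz constant also detects small changes over short distances. As a result, the $j$-th irrelevant feature needs only about $2^{j/2}$ values, and the sample size falls to about $2^{J^2/4}$. The profile $h_L$ decays at the matching rate at every scale. ∎

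Both $h_R$ and $h_L$ are profiles, being Laplace transforms of sums of independent gamma variables.

### 4.1 A maximum principle

The upper bounds require us to control an expansion everywhere using only its size at the training points.

**Proposition 3.** *Let $h$ be a profile, and suppose*

$$\sum_{a'}|\gamma_{a'}|\,h(\|x^a-x^{a'}\|^2)\le1\qquad\text{whenever }\gamma_a\ne0.\tag{4}$$

*Then $\sum_a|\gamma_a|\,h(2\|x-x^a\|^2)\le1+\ln l$ for every $x\in\mathbb R^d$. When $h=h_L$, the function $U:=\sum_a\gamma_ah(\|\cdot-x^a\|^2)$ satisfies*

$$\|U\|_\infty\le2^{T/2}(1+\ln l),\qquad\operatorname{lip}(U)\le T2^{T/2}(1+\ln l).$$

This is related to the weak maximum principle of potential theory (Ugaheri, 1950), whose constant depends on $d$. Here that dependence is exchanged for a dilation by $\sqrt2$ and a logarithm. Imposing (4) at every training point gives $l$ linear inequalities in the $|\gamma_a|$, and hence a convex constraint that bounds the Lipschitz constant globally.

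### 4.2 Product and inverse kernels

We now turn to the two families used by Cranko et al. (2020).

**Theorem 4.** *For product kernels,*

$$\frac{\sqrt l}{C\lambda^2}\le\Lambda_R(\mathcal F_{\rm prod},l)\le\Lambda_L(\mathcal F_{\rm prod},l)\le C\sqrt{l\lambda}.$$

*The lower bound holds on a separated sample in dimension $l^{O(1)}$. The upper bound is attained by a Gaussian kernel of some bandwidth $\sigma$, even if $\operatorname{lip}(f)$ in (L) is replaced by its upper bound $\|f\|_{\mathcal H}/\sigma$.*

*Proof sketch.* On suitably encoded binary data, every product kernel behaves like a Gaussian one. Take $n$ orthogonal centres whose kernel value against the origin is $n^{-1/2}$. Their mutual kernel values are $1/n$, so the sum of their kernels is below 2 at the centres and equals $\sqrt n$ at the origin. A polylogarithmic number of such configurations covers the intermediate bandwidths, and a parity configuration covers the rest. ∎

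Thus even exact evaluation of the Lipschitz constant improves the worst-case guarantee for product kernels by at most a polylogarithmic factor over the RKHS norm bound. Changing the kernel to $h_L$ improves it from $l^{1/2+o(1)}$ to $l^{o(1)}$.

The $p$-layer inverse kernel on the unit ball is defined by $k^{(0)}(x,x')=x^\top x'$ and $k^{(p)}=1/(2-k^{(p-1)})$ (Zhang et al., 2016). By induction, $1-k^{(p)}=v/(1+pv)$ with $v=1-x^\top x'$. On a sphere about the origin it therefore has the form

$$\alpha+\frac{\beta}{\theta+\|x-x'\|^2},\qquad\theta>0,\tag{5}$$

for every depth $p\ge1$ and every rescaling of the inputs into the unit ball. These kernels also pay a polynomial price, though we do not claim that the following exponent is sharp.

**Proposition 5.** *There is a separated sample of at most $l$ points, on a sphere about the origin, such that every expansion (E) whose kernel has the form (5) on that sphere satisfies*

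$$R_r(f)\ge\min\Big\{1,\ \frac{r\,l^{1/6}}{C\lambda^{2/3}}\Big\}.$$

*This holds even if the adversary is confined to the sphere.*

## 5 Adversarial learning

The adversarial risk is $A_r(f):=\mathbb E_\mu\sup_{\|\delta\|\le r}[1-yf(x+\delta)]_+$. Cranko et al. (2020) justify Lipschitz regularisation through the chain $A_r\le R_r\le L_r$, and find the gaps small for randomly generated kernel classifiers. Either gap can be essentially as large as possible, even after each objective has been minimised separately. Note that the zero classifier has value 1 for all three.

**Corollary 6.** *Take all infima over $\mathcal F_{\rm rad}(S)$, or all over $\mathcal F_{\rm sym}(S)$.*

1. *On the sample of Theorem 1 with $r=\rho_R$, we have $\inf A_r=0$ and $\inf R_r=1$.*
2. *On the sample of Theorem 2 with $r=2\rho_L$, we have $\inf R_r\le C\lambda^{7/4}2^{-(1-1/\sqrt2)\sqrt\lambda}=o(1)$ and $\inf L_r=1$. Every minimiser of $L_r$ is constant.*

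The tightness result of Cranko et al. (2020) fixes the loss function and then chooses an unfavourable distribution. Corollary 6 reverses the order: one distribution works against the whole model class. The first part also shows that our lower bounds are compatible with good pointwise robustness, such as Yadav et al. (2026) report for adversarially trained kernel machines.

## 6 Conclusion

Universality of a kernel does not pass to its data-centred expansions once robustness is required. We have found the worst-case price of this restriction for both the robust and the regularised hinge risk, together with kernels that attain it. The results are asymptotic, the hard samples are high-dimensional, and the zero-one loss is not covered. Within this setting, improving on the rates of Theorems 1 and 2 by more than logarithmic factors requires leaving the model class, for example by moving the centres, learning a metric, or applying a nonlinearity to the output.

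# Supplementary Material

## A Preliminaries

**Encoding.** Given $b\in\mathbb N$, identify a bit string $v\in\{0,1\}^D$ with the point $b^{-1/2}(v,\mathbf 1-v)\in\mathbb R^{2D}$. These points lie on a sphere about the origin. If $H$ denotes the Hamming distance between strings, then

$$\|x-x'\|^2=2H(x,x')/b.$$

Among the $2D$ pairs $(x_j,x_j')$, each of the two unequal patterns occurs $H$ times and each of the two equal patterns occurs $D-H$ times. Hence, on these points, *every symmetric kernel is a function of $H$ alone*.

**Designs.** A *block of type $(n,u)$* consists of $n$ disjoint groups of $u$ bits. A *label block* has type $(4,b)$, and its groups carry the signs $+,+,-,-$. Other blocks are called *nuisance blocks*.

A *design* has $m\ge1$ label blocks and any number of nuisance blocks, all disjoint. Its points are all the strings in which exactly one group of each block is on and every other bit is off. The label of a point is the product of the signs of its $m$ chosen label groups. Bits that belong to no block are *spare*.

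Points with opposite labels differ in at least $2b$ bits, so a design is separated. Let $(X,Y)$ be uniform on the design and let $\mu_0$ be its law. Exchanging groups $1\leftrightarrow3$ and $2\leftrightarrow4$ in the first label block gives a point $X'$ with

$$(X',-Y)\sim\mu_0,\qquad\|X'-X\|=2.\tag{A.1}$$

**Probes.** A *probe* is a random point obtained from $X$ by a fixed combination of three operations:

- switching on $\tau$ fixed spare bits;
- *clearing* some nuisance blocks, that is, switching all their bits off;
- *filling* all label blocks, that is, switching on in each the other group with the same sign as the chosen one.

Its *polynomial* $W(z)$ is the product of the following factors.

| Part of the probe | Factor |
|---|---|
| $\tau$ spare bits on | $z^\tau$ |
| Each intact nuisance block of type $(n,u)$ | $\frac1n+(1-\frac1n)z^{2u}$ |
| Each cleared nuisance block of type $(n,u)$ | $z^u$ |
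| Label blocks, if filled | $2^mz^{mb}$ |

**Lemma 7.** *For a probe $\tilde X$ with polynomial $W$, and any point $(x^a,y_a)$ of the design,*

$$\mathbb E\big[Yz^{H(\tilde X,x^a)}\big]=y_a\,4^{-m}(1-z^{2b})^m\,W(z).$$

*Proof.* The blocks are independent, so the expectation factorises. The spare bits contribute distance $\tau$. An intact nuisance block is at distance 0 from that of $x^a$ with probability $1/n$, and at distance $2u$ otherwise. A cleared one is at distance $u$.

Now take a label block in which $x^a$ has sign $s$. If the block is intact, its factor is

$$s\big(\tfrac14+\tfrac14z^{2b}-\tfrac12z^{2b}\big)=\tfrac s4(1-z^{2b}).$$

If it is filled, its factor is $\frac s2(z^b-z^{3b})$, which is $2z^b$ times as large. ∎

**Lemma 8.** *Let $X_0,\dots,X_N$ be probes with $\|X_j-X\|\le\delta_j$, let $w_1,\dots,w_N\ge0$, and let $\rho>0$ satisfy $\rho\ge\delta_0+\sum_{j\ge1}w_j(2+\delta_j)$. Let $\nu$ be the probability measure proportional to*

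$$\operatorname{law}(X_0,Y)+\sum_{j\ge1}w_j\operatorname{law}(X_j,-Y).$$

*Then $\operatorname{cost}(\mu_0,\nu)\le\rho$. If $f$ satisfies*

$$\mathbb E[Yf(X_0)]=\sum_{j\ge1}w_j\,\mathbb E[Yf(X_j)],\tag{A.2}$$

*then $\mathbb E_\nu[yf(x)]=0$. If in addition $\mu\ge\eta\mu_0$, then $R_r(f)\ge\min\{\eta,r/\rho\}$.*

*Proof.* Couple $(X_0,Y)$ with $(X,Y)$, and couple $(X_j,-Y)$ with $(X',-Y)$ from (A.1). Mixing these couplings proves the cost bound, since the normalising constant is at least 1. The second claim restates (A.2).

For the third, put $t:=\min\{\eta,r/\rho\}$. The probability measure $\mu-t\mu_0+t\nu$ lies in $\mathrm B(\mu,r)$, and its hinge risk is at least $t\,\mathbb E_\nu[1-yf(x)]=t$. ∎

## B Proofs of the lower bounds

### B.1 The doubling identity

Fix $J\ge2$ and integers $n_1,\dots,n_J\ge2$. Put $b:=\lfloor2^J/J\rfloor$. Let $S$ be the design with $J$ label blocks, nuisance blocks of types $(n_j,2^{j-1})$ for $j\in[J]$, and $2^J$ spare bits. Then $|S|=4^J\prod_jn_j$ and $\mu=\mu_0$. Define the following probes.

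- $X_0$ has one spare bit on.
- $X_j$, for $j\in[J]$, has the first $j$ nuisance blocks cleared.
- $X_{J+1}$ has all nuisance blocks cleared, the label blocks filled, and $2^J-Jb$ spare bits on.

We have $H(X_0,X)=1$, and $H(X_j,X)=2^j-1$ for $j\in[J+1]$. Since $b\ge2^{J-1}/J$, we may take

$$\delta_0:=2\sqrt J\,2^{-J/2},\qquad\delta_j:=2^{j/2}\delta_0.$$

**Lemma 9.** *There are weights $0\le w_j\le1/n_j$ for $j\in[J]$, and $0\le w_{J+1}\le2^{-J}$, such that (A.2) holds for every $f\in\mathcal F_{\rm sym}(S)$.*

*Proof.* Let $P_j:=\frac1{n_j}+(1-\frac1{n_j})z^{2^j}$. The polynomials of the probes are

$$W_0=zP_1\cdots P_J,\qquad W_j=z^{2^j-1}P_{j+1}\cdots P_J\quad(j\in[J]),\qquad W_{J+1}=2^Jz^{2^{J+1}-1}.$$

Put $V_j:=z^{2^{j+1}-1}P_{j+1}\cdots P_J$ for $0\le j\le J$. Then $V_0=W_0$ and $V_J=2^{-J}W_{J+1}$. Expanding the factor $P_j$ gives

$$V_{j-1}=\frac1{n_j}W_j+\Big(1-\frac1{n_j}\Big)V_j.$$

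By induction, $W_0=\sum_{j=1}^{J+1}w_jW_j$, where

$$w_j:=\frac1{n_j}\prod_{i<j}\Big(1-\frac1{n_i}\Big)\quad(j\in[J]),\qquad w_{J+1}:=2^{-J}\prod_{i\le J}\Big(1-\frac1{n_i}\Big).$$

Apply Lemma 7 and compare the coefficients of each power of $z$. This shows that (A.2) holds for $f=\phi(H(\cdot,x^a))$, for every centre $x^a$ and every function $\phi$. On encoded strings, each member of $\mathcal F_{\rm sym}(S)$ is a sum of such functions. ∎

In both applications below $n_j\le2^{J+2}$, so the dimension is $2^{O(J)}$.

### B.2 Lower bound in Theorem 1

Take $J:=\lfloor\sqrt{2\lambda}\rfloor-3$ and $n_j:=2^{\lceil J/2\rceil}$. Then

$$\log_2|S|\le2J+\tfrac12J(J+1)\le\tfrac12(J+3)^2\le\lambda.$$

Every weight is at most $2^{-J/2}$, and $\sum_{j=1}^{J+1}2^{j/2}\le5\cdot2^{J/2}$. Hence

$$\delta_0+\sum_jw_j(2+\delta_j)\le6\delta_0+2(J+1)2^{-J/2}\le16J\,2^{-J/2}\le\rho_R.$$

Lemmas 8 and 9 give (2). They also give $R_r(f)\ge1$ on $\mathcal F_{\rm sym}(S)$ at $r=\rho_R$. By (1), $\Lambda_R(\mathcal F_{\rm sym},l)\ge1/\rho_R$. ∎

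### B.3 Lower bound in Theorem 2

Take $J:=\lfloor2\sqrt\lambda\rfloor-10$ and $n_j:=2^{\lceil j/2\rceil+2}$. Then

$$\log_2|S|=4J+\sum_{j\le J}\lceil j/2\rceil\le(J/2+5)^2\le\lambda.$$

The weights satisfy

$$\sum_jw_j\le\tfrac12+\tfrac14,\qquad\sum_jw_j2^{j/2}\le\tfrac J4+1.$$

Let $f\in\mathcal F_{\rm sym}(S)$ have finite Lipschitz constant, and put $\alpha:=\mathbb E[Yf(X)]$. Each $\mathbb E[Yf(X_j)]$ is within $\delta_j\operatorname{lip}(f)$ of $\alpha$, so (A.2) gives

$$\Big(1-\sum_jw_j\Big)\alpha\le\Big(\delta_0+\sum_jw_j\delta_j\Big)\operatorname{lip}(f)\le\Big(\frac J4+2\Big)\delta_0\operatorname{lip}(f).$$

Thus $\alpha\le(J+8)\delta_0\operatorname{lip}(f)\le\rho_L\operatorname{lip}(f)$, which is (3). It follows that

$$L_r(f)\ge1+(r-\rho_L)\operatorname{lip}(f).\tag{B.1}$$

Taking $r=\rho_L$ and using (1) gives $\Lambda_L(\mathcal F_{\rm sym},l)\ge1/\rho_L$. ∎

### B.4 Lower bound in Theorem 4

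Let $m\ge2$ be the largest integer with $(4m^2+1)4^m\le l$, so that $2^m\ge\sqrt l/(C\lambda)$. Put $b:=4^m$ and $G:=4m^2$. We place $G+1$ designs on disjoint sets of bits, and add $m$ spare bits.

- $S_0$ has $m$ label blocks and no nuisance block.
- $S_g$, for $g\in[G]$, has one label block and one nuisance block of type $(4^{m-1},u_g)$, where $u_g:=\lceil(1+1/m)^g\rceil$.

Each design has $4^m$ points. Let $S$ be their union. Points of different designs differ in at least $2b$ bits, so $S$ is separated. Its dimension is $2^{O(m)}=l^{O(1)}$.

With $t:=b^{-1/2}$, a product kernel on encoded strings equals

$$\big(k_0(0,0)k_0(t,t)\big)^{D-H}\,k_0(0,t)^{2H}.$$

Since $k_0$ is positive semidefinite, this is a constant multiple of $q^H$ for some $q=e^{-s}$ with $s\in[0,\infty]$, where $0^0:=1$.

Fix an expansion $f$ in this kernel, and let $\tilde X$ be a probe of $S_g$ with polynomial $W$. Its distance to a point of any other design is deterministic, and $\mathbb EY=0$. So neither those centres nor the bias contribute to $\mathbb E[Yf(\tilde X)]$. By Lemma 7,

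$$\mathbb E[Yf(\tilde X)]=\Gamma_gW(q)$$

for a number $\Gamma_g$ that does not depend on the probe. Two probes $X_0,X_1$ of the same design with $W_1(q)>0$ therefore satisfy (A.2) with $w_1:=W_0(q)/W_1(q)$. We choose them according to $s$.

*Case $s\le1/(mb)$.* Use $S_0$. Let $X_0:=X$, and let $X_1$ have its label blocks filled. Then $w_1=2^{-m}e^{smb}\le e2^{-m}$, with $\delta_0=0$ and $\delta_1=\sqrt{2m}$.

*Case $s\ge1$.* Use $S_0$. Let $X_0$ have $m$ spare bits on, and let $X_1:=X$. Then $w_1=q^m\le2^{-m}$, with $\delta_0=\sqrt{2m}\,2^{-m}$ and $\delta_1=0$.

*Case $1/(mb)<s<1$.* The number $u^\star:=(m\ln2)/s$ lies in $(1,m^2b)$, and $(1+1/m)^G\ge2^{4m}\ge m^2b$. Let $g\in[G]$ be least with $(1+1/m)^g\ge u^\star$. Then $u^\star\le u_g\le(1+1/m)u^\star+1$, so

$$m\ln2\le su_g\le m\ln2+2.$$

Use $S_g$. Let $X_0:=X$, and let $X_1$ have its nuisance block cleared. Then $\delta_0=0$, and

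$$w_1\le\frac{4^{1-m}+q^{2u_g}}{q^{u_g}}\le(4e^2+1)2^{-m},\qquad\delta_1^2=\frac{2u_g}b\le2m(m\ln2+2)\le4m^2.$$

In all three cases $\delta_0+w_1(2+\delta_1)\le\rho:=100m2^{-m}$. Lemma 8 with $\eta:=1/(G+1)$ gives $R_r(f)\ge\min\{\eta,r/\rho\}$ for every $f\in\mathcal F_{\rm prod}(S)$. Taking $r=\eta\rho$ and using (1), we obtain

$$\Lambda_R(\mathcal F_{\rm prod},l)\ge1/\rho\ge\sqrt l/(C\lambda^2).\qquad∎$$

### B.5 Proof of Proposition 5

Let $m$ be the largest integer with $2m\,64^m\le l$. Put $b:=4^m$, $u:=mb$ and $n:=2u4^m$. Take the design with $m$ label blocks, one nuisance block of type $(n,u)$ and one spare bit. It has $2m\,64^m$ points.

Let $X_0$ have the spare bit on, and let $X_1$ be both cleared and filled. Then

$$W_0=\tfrac1nz+(1-\tfrac1n)z^{2u+1},\qquad W_1=2^mz^{2u},\qquad\delta_0=\sqrt2\,2^{-m},\qquad\delta_1=2\sqrt m.$$

On encoded strings, the kernel (5) is a constant plus a multiple of $\int_0^1z^{H+\vartheta-1}\mathrm dz$, where $\vartheta:=b\theta/2>0$. Define the positive decreasing function

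$$\phi(\tau):=\int_0^1(1-z^{2b})^mz^{\tau+\vartheta-1}\mathrm dz=\frac{m!\,(2b)^m}{\prod_{i=0}^m(\vartheta+\tau+2bi)}.$$

Comparing the products factor by factor gives

$$\frac{\phi(1)}{\phi(2u)}\le2u\prod_{i=1}^m\frac{m+i}i\le n.$$

Constants contribute nothing to (A.2), because $\mathbb EY=0$. Integrating Lemma 7 against $z^{\vartheta-1}\mathrm dz$ therefore shows that (A.2) holds with

$$w_1:=\frac{\phi(1)/n+(1-1/n)\phi(2u+1)}{2^m\phi(2u)}\le2^{1-m}.$$

Now apply Lemma 8 with $\eta=1$ and $\rho:=10\sqrt m\,2^{-m}\le C\lambda^{2/3}l^{-1/6}$. ∎

## C Proofs of the upper bounds

### C.1 Proof of Proposition 3

Discard the zero coefficients and replace the others by their absolute values. Since $h(0)=1$, condition (4) gives $\gamma_a\le1$. Fix $x$, order the centres so that $u_a:=\|x-x^a\|^2$ is nondecreasing, and put $M_a:=\gamma_1+\dots+\gamma_a\le l$.

For a given $a$, let $Z$ and $Z'$ be independent, each equal to $x^i$ with probability $\gamma_i/M_a$ for $i\le a$. Then

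$$\mathbb E\|Z-Z'\|^2=2\,\mathbb E\|Z-\mathbb EZ\|^2\le2\,\mathbb E\|Z-x\|^2\le2u_a.$$

A profile is positive, convex and nonincreasing. Jensen's inequality and (4) thus give

$$h(2u_a)\le\mathbb E\,h(\|Z-Z'\|^2)\le1/M_a.$$

Since also $h\le1$,

$$\sum_a\gamma_ah(2u_a)\le\sum_a\gamma_a\min\{1,1/M_a\}\le\int_0^l\min\{1,1/t\}\,\mathrm dt=1+\ln l.$$

For $h=h_L$, the following ratio telescopes:

$$\frac{h(u)}{h(2u)}=\Big(\frac{1+2^Tu}{1+u}\Big)^{1/2}\le2^{T/2}\min\big\{1,\sqrt{u+2^{-T}}\big\}.$$

At squared distance $u$ from its centre, the gradient of a kernel function has norm

$$2\sqrt u\,|h'(u)|=h(u)\sum_{j=0}^{T-1}\frac{\sqrt u}{u+2^{-j}}\le T2^{T/2}h(2u),$$

because $\sqrt{u(u+2^{-T})}\le u+2^{-j}$. Summing these two estimates over the centres bounds $\|U\|_\infty$ and $\operatorname{lip}(U)$. ∎

### C.2 Construction of the classifier

Fix any sample, any $r>0$ and any $\varepsilon>R_r^\star$. The model classes are closed under dilation. Dilating the sample and $r$ by the same factor therefore changes none of the infima, and we may assume $r=\varepsilon$.

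We first remove conflicting points by a matching argument of the kind used by Gottlieb et al. (2010) and Bhagoji et al. (2019). Choose a maximal family of disjoint pairs with opposite labels at distance less than 2, and let $\kappa$ be their total $\mu$-mass. Move a total mass $\min\{\kappa,\varepsilon\}$, taken equally from these points, to the midpoints of their pairs. This costs at most $r$. Since $[1-t]_++[1+t]_+\ge2$ for all $t$, every classifier then has risk at least $\min\{\kappa,\varepsilon\}$. As $R_r^\star<\varepsilon$, it follows that $\kappa<\varepsilon$. We *retain* the unmatched points, which are separated by maximality.

Let $h$ be a profile with $h(1)\le1/(2l)$. For each label, let $K$ be the kernel matrix of the retained points with that label, and minimise

$$\tfrac12\gamma^\top K\gamma-\mathbf 1^\top\gamma\qquad\text{over }\gamma\ge0.$$

This is the equilibrium problem of potential theory, or equivalently the hard-margin one-class machine (Schölkopf et al., 2001b). A minimiser exists because $\gamma^\top K\gamma\ge\|\gamma\|^2$ for $\gamma\ge0$. The optimality conditions state that $(K\gamma)_a\ge1$, with equality whenever $\gamma_a>0$.

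Call the two resulting expansions $U_+$ and $U_-$, taking zero for an empty class. They are nonnegative, satisfy (4), and are at least 1 on the retained points of their own class. Their coefficients are at most 1, and $\|U_\pm\|_{\mathcal H}^2=\sum_a\gamma_a\le l$. Put

$$f:=2(U_+-U_-).$$

Suppose $x^a$ is retained and $\|x-x^a\|\le1$. Every retained point of the other class is then at distance at least 1 from $x$, so $U_{-y_a}(x)\le l\,h(1)\le\frac12$. Therefore

$$y_af(x)\ge2U_{y_a}(x)-1.\tag{C.1}$$

In particular, the retained points incur no loss. Since $\kappa<\varepsilon=r$,

$$L_r(f)\le\varepsilon\,\big(1+\|f\|_\infty+\operatorname{lip}(f)\big).\tag{C.2}$$

### C.3 Upper bounds in Theorems 1, 2 and 4

In each case we bound the objective by a multiple of $\varepsilon$, and then let $\varepsilon\downarrow R_r^\star$.

*Theorem 1.* Take $h=h_R$. Then $h(1)\le4^{-p^2}=1/(2l)$ and $h(u)\le2^ph(2u)$. Proposition 3 gives

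$$\|f\|_\infty\le M:=2^{p+1}(1+\ln l).$$

The function $t\mapsto\ln h(t^2)$ is $p2^p$-Lipschitz. So for a retained point $x^a$ and $t:=\|x-x^a\|$,

$$U_{y_a}(x)\ge e^{-p2^pt}\,U_{y_a}(x^a)\ge1-p2^pt.$$

By (C.1), the loss at $(x,y_a)$ is at most $p2^{p+1}t$ when $t\le1$. It is at most $(1+M)t$ when $t\ge1$. Under any coupling, the mass coming from removed points contributes at most $\varepsilon(1+M)$ to the risk. Consequently

$$R_r(f)\le\varepsilon(1+M)+r\max\{p2^{p+1},1+M\}\le C\lambda\,2^{\sqrt{\lambda/2}}\,\varepsilon.$$

*Theorem 2.* Take $h=h_L$. Then $h(1)\le2^{-T(T-1)/4}\le1/(2l)$. Proposition 3 and (C.2) give

$$L_r(f)\le CT2^{T/2}(1+\ln l)\,\varepsilon\le C\lambda^{3/2}2^{\sqrt\lambda}\,\varepsilon.$$

*Theorem 4.* Take $h(u)=(2l)^{-u}$, which is the Gaussian kernel with $\sigma^{-2}=2\ln(2l)$. We have $\|f\|_\infty\le\|f\|_{\mathcal H}\le4\sqrt l$. Also

$$\|k(x,\cdot)-k(x',\cdot)\|_{\mathcal H}^2=2-2k(x,x')\le\|x-x'\|^2/\sigma^2,$$

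so $\operatorname{lip}(f)\le\|f\|_{\mathcal H}/\sigma\le C\sqrt{l\lambda}$. Substituting these estimates into (C.2) proves the bound, with either regulariser. ∎

### C.4 Proof of Corollary 6

On a separated sample with $r<1$, put $s:=\ln(2l)/(4-4r)$ and

$$f:=2e^{sr^2}\sum_ay_ae^{-s\|\cdot-x^a\|^2}.$$

If $\|x-x^a\|\le r$, then $y_af(x)\ge2\big(1-le^{-s((2-r)^2-r^2)}\big)=1$. Hence $A_r(f)=0$. For large $l$ we have $\rho_R<1$, so this and (2) prove the first part.

For the second part, the upper bound of Theorem 1 and (1) give $\inf R_r\le C\lambda2^{\sqrt{\lambda/2}}\cdot2\rho_L$, which is the stated estimate. By (B.1), $L_r(f)\ge1+\rho_L\operatorname{lip}(f)$, whereas $L_r(0)=1$. So the infimum of $L_r$ is 1, and only constant functions attain it. ∎
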